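# Tight bounds for the max-flow min-multicut ratio for regular matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximizing the total flow of $k$ commodities when the network is replaced by a regular matroid, that is, by the columns of a totally unimodular matrix. We prove that the ratio of minimum multicut to maximum flow is $O(\log k)$, and that it is $O(\log r)$ if the supply elements have no $M(K_{r,r})$ minor. Both bounds are tight up to constant factors. They extend theorems proved for graphs by Garg, Vazirani and Yannakakis, by Tardos and Vazirani, and by Conroy and Filtser. Given the matrix and $r$, such a multicut can be found in expected polynomial time. Regularity cannot be dropped: in binary matroids with $n$ supply elements the ratio can exceed $n^{1/8}$, even with one commodity and no $M(K_{3,3})$ minor.

*Keywords:* Approximation algorithms; multicommodity flow; matroid theory

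## 1. Introduction

Each commodity of a multicommodity flow problem can be drawn as a demand edge joining its source and sink. It may then be routed along any set of supply edges that forms a circuit with that edge. The problem therefore makes sense in every matroid, and Seymour [22] studied it in this generality, asking when the cut condition guarantees a flow. We consider the objective of routing as much flow as possible in total.

A *multicut* is a set of supply elements after whose removal the remaining supply elements span no demand element. If the elements are linear measurements of an unknown vector, a multicut is a set of measurements to withhold so that no sensitive measurement can be deduced from the published ones. The capacity of a multicut bounds the value of every flow. For one commodity in a regular matroid the two optima are equal [17]. In other matroids they need not be. In the four-point line $U_{2,4}$, with one demand element and three unit capacities, the maximum flow is $3/2$ and the minimum multicut is 2.

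For graphs the ratio of the two optima is well understood. Garg, Vazirani and Yannakakis [12] proved a tight bound of $O(\log k)$ for $k$ commodities. Tardos and Vazirani [23] used the decomposition of Klein, Plotkin and Rao [15] to obtain $O(r^3)$ when the supply graph has no $K_{r,r}$ minor. Better decompositions lowered this to $O(r^2)$ [8], to $O(r)$ [1], and finally to the optimal $O(\log r)$ of Conroy and Filtser [6]. All these proofs partition the nodes into clusters of small diameter.

For cographic matroids the ratio is at most 2, for a different reason. Multicut is then a connectivity augmentation problem, to which the primal-dual algorithm of Williamson, Goemans, Mihail and Vazirani [25] applies. Garg, Kumar and Sebő [11] used this fact for planar instances. For regular matroids in general, we know of no earlier bound better than the factor $k$ obtained by cutting each commodity separately.

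In this paper we ask whether $K_{r,r}$ remains the only cause of a large ratio for totally unimodular matrices, where there are no nodes to cluster. We show that it does. In a regular matroid whose supply elements have no $M(K_{r,r})$ minor, the ratio is $O(\log(1+\min\{k,r\}))$. As in [23], the minor is excluded only from the supply elements.

The proof takes the bounds for graphs and cographic matroids as given, and combines them along Seymour's decomposition [21]. The difficulty is that the decomposition can be arbitrarily deep, so we cannot afford even a constant loss at each level. Section 4 shows that outside the regular matroids such losses do accumulate. Our top-down use of the decomposition follows Dinitz and Kortsarz [7], who met the problem of depth in the matroid secretary problem. The coloring step at the end of our proof is in the spirit of arguments for tree decompositions of graphs [2,10].

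## 2. Preliminaries

We use the matroid terminology of [18]. An instance consists of a matroid $M$ on $E\cup D$ and a capacity $u(e)\ge0$ for each $e\in E$. The elements of $E$ are the *supply elements*. The $k$ elements of $D$ are the *demand elements*, and none of them is a loop.

A *path* is a set $P\subseteq E$ such that $P+d$ is a circuit for some $d\in D$. A *flow* assigns nonnegative values to paths so that the paths through each $e$ have total value at most $u(e)$. Its value is the sum over all paths. A *multicut* is a set $F\subseteq E$ that meets every path; equivalently, $\mathrm{cl}(E\setminus F)\cap D=\emptyset$. By linear programming duality, the maximum flow value is the minimum of $\sum_e l(e)u(e)$ over all $l\ge0$ with $l(P)\ge1$ for every path $P$.

Let $N$ be a regular matroid, represented by a totally unimodular matrix. The same matrix represents $N$ modulo 2, and sums of elements will always mean sums of columns modulo 2. A *cocycle* is the support of a vector in the row space modulo 2. Flats are the complements of unions of cocycles. A *tension* is a vector in the real row space. Circuits and cocircuits are the supports of $\{0,\pm1\}$-vectors in the real kernel and row space, respectively; these vectors are the signed circuits and cocircuits. We need three standard consequences of total unimodularity [17,19].

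**(T1)** Every tension $y$ is a nonnegative combination of signed cocircuits that agree with $y$ in sign. Its coefficients $w_C$ thus satisfy $\sum_{C\ni e}w_C=|y(e)|$.

**(T2)** Given bounds $c\le c'$, there is a tension $y$ with $c\le y\le c'$ if and only if $c(C^+)\le c'(C^-)$ for every signed circuit $(C^+,C^-)$.

**(T3)** Every tension $z$ is the mean of a random integral tension obtained by rounding each coordinate up or down. The zero set of the latter is a random flat that misses $e$ with probability $\min\{1,|z(e)|\}$.

A *metric* on $N$ is a function $\sigma\ge0$ on the elements such that $\sigma(e)\le\sigma(P)$ whenever $e\in\mathrm{cl}(P)$. Averages and truncations of metrics are metrics, and so is $|y|$ for every tension $y$. Applying (T2) to a truncation gives the following.

**(T4)** For every metric $\sigma$ and element $p$ there is a tension $y$ with $y(p)=\sigma(p)$ and $|y|\le\min\{\sigma,\sigma(p)\}$.

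The distance from $e$ to a set $Y$ is
$$\sigma_Y(e)=\min\{\sigma(P): e\in\mathrm{cl}(P\cup Y)\}.$$
This is a metric that vanishes on $Y$ and is at most $\sigma$. We write $\sigma_p$ for $\sigma_{\{p\}}$. If $Y$ is a single element or a triangle (a circuit of size three), then $Y\cup\{0\}$ is a subspace, so
$$\sigma_Y(e)=\min_{p\in Y}\sigma_p(e),\qquad \sigma(e)\le\sigma_Y(e)+\max_{p\in Y}\sigma(p).\tag{1}$$
If $\sigma_p(e)<\sigma(e)$, then the optimal set $P$ does not span $e$, and so $p\in\mathrm{cl}(P+e)$. Hence
$$\sigma_p(e)<\sigma(e)\ \text{ implies }\ |\pi(e)-\pi(p)|\le\sigma_p(e)\ \text{ for every metric }\pi\le\sigma.\tag{2}$$

## 3. The main theorem

We first state the results on which the proof rests. For the form of the first one, see also [9].

**Theorem 3.1** (Seymour [21]; Dinitz and Kortsarz [7]). *For a regular matroid $M$ one can find, in polynomial time, a tree and a matroid $N_t$ on a set $E_t$ for each node $t$, called a piece, with the following properties.*

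*(a) Each piece is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel elements.*

*(b) Nonadjacent pieces are disjoint. Adjacent pieces share nothing, one element that is a loop of neither, or a triangle of both.*

*(c) The elements of $M$ are the unshared elements. Its cycles are those symmetric differences of cycles of the pieces that contain no shared element.*

All we need to know about $R_{10}$ is that it is regular, has rank 5, and has no triangle.

**Theorem 3.2** (Călinescu, Karloff and Rabani [4]; Conroy and Filtser [6]). *Consider a graph with nonnegative edge lengths, a set $K$ of vertices, and $\Delta>0$. One can sample, in expected polynomial time, a partition of the vertices that separates any $v,v'$ with probability $O(\log(1+|K|))\,\mathrm{dist}(v,v')/\Delta$, and in which every part that comes within $\Delta/4$ of $K$ has weak diameter at most $\Delta$. If the graph has no $K_h$ minor, the factor $O(\log(1+|K|))$ can be replaced by $O(\log h)$.*

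**Theorem 3.3.** *(a)* (Seymour [20]) *Every metric on a cographic matroid is a nonnegative combination of incidence vectors of cocircuits.*

*(b)* (Williamson et al. [25]; see [11, Section 3]) *If $M$ is cographic, a multicut of capacity at most twice the maximum flow can be found in polynomial time.*

Our result is the following.

**Theorem 3.4.** *Let $M$ be a regular matroid with supply elements $E$ and $k\ge1$ demand elements, and suppose that $M|E$ has no $M(K_{r,r})$ minor. Put $L=\log_2(1+\min\{k,r\})$. Then, for all capacities, the minimum multicut is at most $O(L)$ times the maximum flow. Given $r$ and a totally unimodular representation of $M$, a multicut within this bound can be found in expected polynomial time.*

Taking $r$ large gives $O(\log(1+k))$ for every regular matroid.

The plan is to build a random flat that avoids $D$, working from the root of the tree downwards. The cuts made in one piece must be continued into its children. We split the lengths in a child into two parts. One part carries the inherited cuts with no loss at all, and the other pays for new cuts. The new cuts remove the elements that are far from everything the parent left uncut. This leaves one danger, namely that the lengths of uncut elements grow slowly along a long branch of the tree. Three preliminary passes will rule it out.

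### 3.1. Gluing flats along the tree

Apply Theorem 3.1 and root the tree. Let $T_t$ be the set that $N_t$ shares with its parent; it is empty at the root. Let $\hat M$ be the binary matroid on $\bigcup_tE_t$ whose cycles are all symmetric differences of cycles of the pieces. It is an iterated generalized parallel connection, and hence regular [3]. Both $M$ and the pieces are restrictions of $\hat M$.

Let $l$ be an optimal dual solution, and define a metric on $\hat M$ by
$$\rho(e)=20\min\bigl(\{1\}\cup\{l(P):P\subseteq E,\ e\in\mathrm{cl}(P)\}\bigr).$$
Then $\rho\le20l$ on $E$ and $\rho=20$ on $D$.

A *block* is a connected subtree. Its matroid $N$ is the restriction of $\hat M$ to the union of its pieces, and its *top set* $T$ is the set $T_t$ of its highest node.

If a tree edge has shared set $S$, the spans of its two sides meet exactly in $S\cup\{0\}$. So when an element of a block is written as a sum, the terms beyond any tree edge leaving the block add up to zero or to one shared element, and can be replaced by it. This has two consequences. First, for $e$ and $Y$ in a block, $\rho_Y(e)$ is the same in $N$ as in $\hat M$. Second, by induction on the tree, a set is a flat of $\hat M$ if it meets every piece in a flat.

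Fix $\varepsilon=1/1000$. We single out a set $B\subseteq T$ of *short* elements. If $\rho\le7\varepsilon$ on all of $T$, let $B=T$. Otherwise let $B=\{q\in T:\rho(q)\le\varepsilon\}$, which has at most one element by the triangle inequality. Let $b$ be the largest length in $B$, or 0 if $B$ is empty. In all cases
$$b\le7\varepsilon,\qquad \rho(p)>\varepsilon+5b\quad\text{for }p\in T\setminus B.\tag{3}$$

A *rule of cost $\gamma$* for a block consists of weights $w_C\ge0$ on the cocycles of $N$, a metric $\tau$ on $N$, and a random flat $R(Y)\supseteq Y$ of $N$ for each flat $Y$ of $N|T$. Writing $w(e)=\sum_{C\ni e}w_C$, we require:

(i) $w+\tau\le\rho$, and $w=\rho$ on $B$;

(ii) $\tau\ge\varepsilon/5$ on $T\setminus B$;

(iii) $\Pr[e\notin R(Y)]\le\gamma\tau(e)$ for all $e$ and $Y$.

**Lemma 3.5.** *Suppose that the tree is partitioned into blocks, each with a rule of cost $\gamma$. Let $X_0$ be a flat of $\hat M$, and put $\beta=2\gamma+10/\varepsilon$. There is a random flat $X\subseteq X_0$ such that $\Pr[e\in X_0\setminus X]\le\beta\rho(e)$ for every $e$, and such that in each block $X\cap E(N)$ is contained in an outcome of $R(X\cap T)$.*

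**Proof.** We process the blocks from the root down. Each block receives a random list of nonempty cocycles of $N|T$. Such a cocycle is $T$ itself if $|T|=1$, and a pair of elements if $T$ is a triangle. The invariant is that each $e\in T$ lies in at most $\beta\rho(e)$ members of the list in expectation. The root receives the empty list.

Keep at most two members of the list, with the same union as the whole list. We extend each remaining member $Z$ to a random cocycle of $N$ whose trace on $T$ is $Z$.

*Case 1: $Z\cap B=\emptyset$.* Pick $p\in Z$. By (ii), $\tau_{T\setminus Z}(p)=\min_{p'\in Z}\tau(p')\ge\varepsilon/5$. Apply (T4) to $\tau_{T\setminus Z}$ and $p$, and decompose the tension by (T1). Choose one of the cocircuits through $p$ with probability proportional to its coefficient. It avoids $T\setminus Z$, so its trace is $Z$. It contains any given $e$ with probability at most $5\tau(e)/\varepsilon$.

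*Case 2: $B=\{q\}$ and $q\in Z$.* Draw a cocycle $C\ni q$ with probability $w_C/\rho(q)$. (If $\rho(q)=0$, the invariant excludes this case.) If the trace of $C$ is not $Z$, then $T$ is a triangle. We then take the symmetric difference of $C$ with a Case 1 extension of $T-q$.

*Case 3: $B=T=\{e_1,e_2,e_3\}$.* Let $\mu_i$ be the expected number of remaining members equal to $T-e_i$, and let $\lambda_i$ be the total weight of the cocycles with that trace. A *draw of type $i$* picks such a cocycle $C$ with probability $w_C/\lambda_i$. The invariant and (i) give
$$\mu_i+\mu_j\le\beta(\lambda_i+\lambda_j)\qquad(i\ne j).$$
If $\mu_i\le\beta\lambda_i$ for all $i$, we extend $T-e_i$ by a draw of type $i$. Otherwise exactly one index fails, say $i=3$, and we make one change. With probability $1-\beta\lambda_3/\mu_3$, we extend $T-e_3$ by the symmetric difference of draws of types 1 and 2 instead. The expected number of draws of type 3 is now $\beta\lambda_3$. For type $i\in\{1,2\}$ it is $\mu_i+\mu_3-\beta\lambda_3\le\beta\lambda_i$.

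Altogether, each $C$ is drawn from the weights $w$ at most $\beta w_C$ times in expectation, and Case 1 is used at most twice. So the expected number of extensions containing $e$ is at most $\beta w(e)+10\tau(e)/\varepsilon$.

Let $Y$ be $X_0\cap T$ minus the union of the list, and sample $R(Y)$. Define $X\cap E(N)$ to be $X_0\cap R(Y)$ minus the union of the extensions. This is a flat of $N$ with trace $Y$ on $T$.

A child block with top set $T'$ receives the nonempty traces of the extensions on $T'$, together with at most two cocycles of $N|T'$ whose union is $T'\setminus R(Y)$. Parent and child therefore define the same set $X\cap T'$, and $X$ is a flat of $\hat M$. Finally, by (iii) and (i), the expected number of extensions containing $e$, plus $2\Pr[e\notin R(Y)]$, is at most
$$\beta w(e)+(10/\varepsilon+2\gamma)\tau(e)\le\beta\rho(e).$$
This proves both the invariant for the children and the stated probability bound. $\square$

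### 3.2. A rule for a single piece

A graphic piece may have large clique minors that use demand elements or shared elements. The next lemma shows that they do not affect its distances.

**Lemma 3.6.** *Let $N_t=M(G)$ be a graphic piece, with edge lengths $\rho$. Then $G$ has a spanning subgraph $G'$ with no $K_h$ minor, where $h=O(r^2)$, in which the ends of every edge $e$ of $G$ with $\rho(e)<20$ are at distance at most $\rho(e)$.*

**Proof.** For a neighbor $s$ of $t$, let $S$ be the set they share, and let $E^s$ be the set of supply elements on the side of $s$. Call $p\in S$ *essential* if some subset of $E^s$ spans $p$ and no other element of $S$. Let $G'$ consist of the supply edges and essential edges of $G$.

We claim that if $p\in S$ is the sum of $I\subseteq E^s$, then $p$ is a sum of essential elements of total length at most $20l(I)$. If $I$ spans no other element of $S$, then $p$ itself will do. Otherwise $I$ splits into two nonempty sets whose sums are the other two elements of $S$, and we use induction on $|I|$.

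An edge $e$ with $\rho(e)<20$ is the sum of a set $P\subseteq E$ with $20l(P)=\rho(e)$. Each set $P\cap E^s$ adds up to zero or to a shared element. By the claim, $e$ is a sum of edges of $G'$ of total length at most $\rho(e)$. These edges contain a path between the ends of $e$.

Now suppose that $G'$ has a $K_h$ minor. Fix a spanning tree of each branch set, and one *link* edge between each pair of branch sets. Call these edges *used*. If $S$ has no used edge, delete $E^s$. Otherwise choose a used $p\in S$, a tree edge if possible. Let $I\subseteq E^s$ be a minimal set spanning $p$ and no other element of $S$, and let $x\in I$. Extend $I-x$ to a maximal set $J\subseteq E^s$ spanning no element of $S$, and contract $J$.

The contraction does not change the matroid on the side of $t$. By maximality, every element of $E^s\setminus J$ becomes parallel to an element of $S$, and $x$ becomes parallel to $p$. These elements still span every essential element of $S$. So if $S$ has at least two used edges, at least two of its edges acquire parallel copies.

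Doing this for every neighbor shows that $M|E$ has a minor $M(G'')$, where $G''$ consists of the supply edges of $G$ and the edges that acquired copies. Each branch set is connected in $G''$. Indeed, a lone tree edge in $S$ is kept, and two tree edges in $S$ can be replaced by any two edges of that triangle. If $S$ contains a tree edge and a link, the second edge kept joins the same two branch sets as the link. If the used edges of $S$ are all links, at least one is kept.

Thus $G''$ has a simple minor with $h$ vertices and at least $\frac13\binom h2$ edges. Average degree $cr\sqrt{\log(2r)}$, for an absolute constant $c$, forces a $K_{2r}$ minor [16,24]. Since $G''$ has no $K_{r,r}$ minor, $h=O(r^2)$. $\square$

Call an element *relevant* if it lies in $D$, or in a set $T_s$ such that $s$ or one of its descendants contains a demand element. A piece $N_t$ has at most $3k+3$ relevant elements. If it has any, then all elements of $T_t$ are relevant.

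**Lemma 3.7.** *A block consisting of one piece has a rule of cost $O(L)$ such that $\rho_Y(e)<1$ for every relevant $e\in R(Y)$.*

**Proof.** *Graphic pieces.* Let $N=M(G)$ with $G$ connected, and measure distances with the lengths $\rho$. Give each end $a$ of an edge of $B$ a radius $\lambda_a\ge0$, so that $\lambda_a+\lambda_{a'}=\rho(aa')$ for every $aa'\in B$. The open balls with these centers and radii are disjoint. Let $w$ put Lebesgue measure on the cuts around the sets $\{v:\mathrm{dist}(v,a)\le\theta\}$, for each $a$ and $0\le\theta<\lambda_a$. Then $w=\rho$ on $B$. Define
$$g(v)=\max\{0,\min_a(\mathrm{dist}(v,a)-\lambda_a)\},\qquad \tau(vv')=\min\{\mathrm{dist}(v,v'),\,g(v)+g(v')\},$$
with $g=\infty$ if $B$ is empty. As $g$ is nonnegative and 1-Lipschitz, $\tau$ is a metric.

To check (i), consider an edge $vv'$. If neither end is in a ball, then $w(vv')=0$. If only $v$ is in a ball, centered at $a$, then $w(vv')=\lambda_a-\mathrm{dist}(v,a)$ and $\tau(vv')\le\mathrm{dist}(v',a)-\lambda_a$. If both ends are in balls, then $\tau(vv')=0$, and $w(vv')\le\rho(vv')$ by the triangle inequality. Also $\mathrm{dist}(v,v')\le g(v)+g(v')+2b$. Hence $\tau\ge\rho-2b$, and (3) gives (ii).

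Let $K$ be the set of ends of the relevant edges and of the edges of $T$, and let $\Delta=1/10$. Apply Theorem 3.2 to $G$ if $k\le r$, and otherwise to the components of the graph $G'$ of Lemma 3.6. The resulting partition cuts each edge $e$ of $G$ with probability $O(L)\rho(e)$.

Merge all parts that meet $U=\{v:g(v)\le\varepsilon\}$. The set $U$ lies within $8\varepsilon$ of $K$ and has diameter at most $16\varepsilon$. So every part meeting $K$ now has diameter less than $1/4$. Next merge all parts that contain an end of an edge of $Y$. Let $R(Y)$ be the set of edges inside parts, which is a flat containing $Y$.

Merging does not increase the probability that an edge is cut, so (iii) holds when $\tau(e)=\rho(e)$. In the remaining case $\tau(vv')=g(v)+g(v')$. Then either both ends are in $U$ and the edge is never cut, or $\tau(vv')>\varepsilon$ and (iii) is trivial. The ends of a relevant edge $e\in R(Y)$ are within $1/4$ of each other, or each is within $1/4$ of an end of $Y$. As $Y$ is connected, $\rho_Y(e)<1$.

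*Other pieces.* We need two facts.

(a) If $\sigma$ is a metric equal to $\rho$ on $B$, there are cocycle weights $w$ and a metric $\sigma'$ with $w+\sigma'\le\sigma$, $w=\sigma$ on $B$, and $\sigma'\ge\sigma-5b$.

For a cographic piece, decompose $\sigma$ by Theorem 3.3(a). Let $w$ consist of the terms that meet $B$, whose total weight is at most $3b$, and let $\sigma'$ be the rest. For an $R_{10}$ piece, the case $B=\emptyset$ is trivial, so let $B=\{q\}$. Apply (T4) to $\sigma$ and $q$, and take $w$ from (T1), so that $w\le\min\{\sigma,b\}$. Put $\sigma'(e)=\min\{(\sigma-w)(P):e\in\mathrm{cl}(P)\}$. The minimum is attained with $|P|\le5$, so $\sigma'\ge\sigma-5b$.

(b) For every metric $\pi$ there is a random flat that avoids $Q=\{e:\pi(e)\ge1/2\}$ and misses each $e$ with probability at most $10\pi(e)$.

For an $R_{10}$ piece take the closure of $\{e:\pi(e)<1/10\}$. For a cographic piece regard $Q$ as the set of demand elements, so that $2\pi$ is a feasible dual solution. Theorem 3.3(b) holds for all capacities. By linear programming duality [5], there is therefore a random multicut $F$ with $\Pr[e\in F]\le4\pi(e)$. Take the closure of the complement of $F\cup Q$.

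Now let $Y$ be one of the at most five flats of $N|T$, and put $\sigma^Y=\min\{\rho,\rho_Y+7\varepsilon\}$. This is a metric, because for every set $P$ either $\sigma^Y(P)=\rho(P)$ or $\sigma^Y(P)\ge\rho_Y(P)+7\varepsilon$. It equals $\rho$ on $B$. Apply (a) to it, obtaining weights $w^Y$ and a metric $\tau^Y$. Let $w$ and $\tau$ be the averages over $Y$. Then (i) holds. Since $\sigma^\emptyset=\rho$, we have $\tau\ge(\rho-5b)/5$, and (3) gives (ii).

Let $R(Y)$ be given by (b) for $\pi=(\tau^Y)_Y$. As $\pi$ vanishes on $Y$ and $\pi\le5\tau$, we get $Y\subseteq R(Y)$ and (iii) with $\gamma=50$. Since $\tau^Y\le7\varepsilon$ on $Y$, (1) gives
$$\pi\ge\tau^Y-7\varepsilon\ge\sigma^Y-42\varepsilon\ge\rho_Y-42\varepsilon.$$
So every $e\in R(Y)$ has $\rho_Y(e)<1/2+42\varepsilon<1$. $\square$

### 3.3. A rule for a larger block

The next rule removes the long elements in a thin shell around the top set. Its cost does not depend on the number of pieces in the block.

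**Lemma 3.8.** *Suppose that the top set $T$ of a block has an element of length at least 8. Then the block has a rule of cost 6 such that $R(Y)$ never contains an element $e$ with $\rho(e)\ge8$ and $1\le\rho_T(e)<2$.*

**Proof.** For $p\in T$, let $Q_p$ be the set of such elements with $\rho_p(e)<2$. By (1), each element to be removed lies in some $Q_p$. We first find a tension $z_p$ of $N$ with
$$z_p=0\text{ on }T,\qquad|z_p|\le\rho,\qquad|z_p|\ge1\text{ on }Q_p.$$

If $Q_p$ is empty, take $z_p=0$. Otherwise $\rho(p)>6$. Let $y$ be the tension given by (T4) for $\rho$ and $p$. By (2), $|y|\ge\rho(p)-2$ on $Q_p$. After negating columns we may assume that $y>0$ on $Q_p$.

The tensions of $N$ that vanish on $T$ are those of $N/T$. Apply (T2) to $N/T$, with bounds $[1,\rho(e)]$ on $Q_p$ and $[-\rho(e),\rho(e)]$ elsewhere. Consider a signed circuit $C$ of $N/T$. Let $j=|C^+\cap Q_p|$, and let $\Lambda$ be the total length of its other elements. The condition to be checked is $\Lambda\ge j$. It is trivial for $j=0$. For $j=1$ it follows from $\rho_T\ge1$ on $Q_p$.

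Let $j\ge2$. The sum of $C$ is zero or one element of $T$. So $C$ extends to a signed circuit of $N$ with at most one element in $T$, and on that element $|y|\le\rho(p)$. Orthogonality to $y$ gives $j(\rho(p)-2)\le\Lambda+\rho(p)$. Hence $\Lambda\ge6(j-1)-2j\ge j$, and $z_p$ exists.

If $B=\emptyset$, take $w=0$ and $\tau=\rho$, and let $R(Y)$ be the intersection of the flats that (T3) gives for the tensions $z_p$.

Otherwise $B=\{q\}$ and $T=\{q,p,p'\}$, with $\rho(q)\le\varepsilon$ and $\rho(p),\rho(p')>7$. Here $Q_q$ is empty. Applying (T4) to $\rho_q$ and $p$ gives a tension $z_0$ with $|z_0|\le\rho$, $z_0(q)=0$ and $|z_0(p)|=|z_0(p')|>7$. Applying it to $\rho$ and $q$ gives a tension $x$ with $x(q)=\rho(q)$ and $|x|\le\min\{\rho,\varepsilon\}$. We make room for $x$ by taking sums and differences, a device familiar from proofs of Hu's two-commodity theorem [14].

Let $z$ be one of $z_0,z_p,z_{p'}$, and let $W$ be the set of its zeros in $T$, so that $q\in W$. For each sign, decompose $x\mp z$ by (T1), and let $v^\pm$ be the sum of the terms that meet $W$. Then $v^\pm=x$ on $W$. These terms have total weight at most $3\varepsilon$, so $|v^\pm|\le3\varepsilon$. In each coordinate $v^\pm$ lies between 0 and $x\mp z$. Thus $s^\pm=v^\pm\pm z$ lies between $\pm z$ and $x$, and $|s^\pm|\le\rho$. The tensions $x'=(s^++s^-)/2$ and $z'=(s^+-s^-)/2$ therefore satisfy
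$$|x'|+|z'|\le\rho,\qquad x'(q)=\rho(q),\qquad z'=0\text{ on }W,\qquad|z'-z|\le3\varepsilon.$$

Let $w$ be the average of the weights that (T1) gives for the three tensions $x'$, and let $\tau=(|z_0'|+|z_p'|+|z_{p'}'|)/3$. Then (i) holds, and the term $|z_0'|$ gives (ii). Let $R(Y)$ be the intersection of the flats that (T3) gives for $2z_p'$ and $2z_{p'}'$. It contains $T$, avoids $Q_p\cup Q_{p'}$, and misses $e$ with probability at most $6\tau(e)$. $\square$

### 3.4. Proof of Theorem 3.4

Working from the root down, we assign to some shared elements a node, called the *anchor* of the element. Let $e\in T_s$, and let $t$ be the parent of $s$.

- If $8\le\rho(e)<9$, the anchor of $e$ is $s$.
- If $\rho(e)\ge9$, look for an element $p\in T_t$ that has an anchor $a$ and satisfies $\rho_p(e)<1$ and $\rho_{T_a}(e)<1$. If there is one, choose one, and let $e$ inherit its anchor.

No other element has an anchor. Note that $\rho_{T_a}(e)<1$ whenever $e$ has anchor $a$.

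*Every element with an anchor has length less than 18.* To see this, follow the chain of elements through which it inherited its anchor $a$. The lengths start below 9 and increase by less than 1 at each step. By (1) and (2), each of them differs by less than 1 from the length of some element of $T_a$. A chain that reached 18 would have lengths in each of $[9,10)$, $[12,13)$, $[15,16)$ and $[18,19)$. This would require four distinct elements in $T_a$.

Let $\mathcal B_a$ be the set of nodes $s$ such that $T_s$ has an element with anchor $a$. If nonempty, it is a block with highest node $a$, and Lemma 3.8 applies to it. Every node lies in at most three of these blocks. Color them greedily, in order of the depth of $a$. An earlier block that meets $\mathcal B_a$ contains $a$, so three colors suffice to make blocks of the same color disjoint.

Apply Lemma 3.5 four times, starting with $X_0=E(\hat M)$ and using each resulting flat as the next $X_0$. In pass $i\le3$, use the blocks of color $i$ with the rule of Lemma 3.8, and let every other node be a block with the rule of Lemma 3.7. In the last pass use Lemma 3.7 at every node. The final flat $X$ satisfies $\Pr[e\notin X]=O(L)\rho(e)$, and has two further properties.

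(A) No element $e$ of the block $\mathcal B_a$ with $\rho(e)\ge8$ and $1\le\rho_{T_a}(e)<2$ lies in $X$.

(B) If $e\in X\cap E_t$ is relevant and $\rho(e)\ge1$, there is a relevant $p\in X\cap T_t$ with $\rho_p(e)<1$, and hence with $\rho(p)>\rho(e)-1$.

Property (A) comes from the first three passes. Property (B) follows from (1), since the last pass gives $\rho_{X\cap T_t}(e)<1$.

*Every relevant $e\in X\cap T_s$ with $\rho(e)\ge8$ has an anchor.* We use induction on the depth of $s$, and may assume that $\rho(e)\ge9$. Apply (B) at the parent $t$ of $s$. The resulting $p$ has $\rho(p)>8$, so by induction it has an anchor $a$. Then $t\in\mathcal B_a$, so $e$ is an element of this block. By (2),
$$\rho_{T_a}(e)\le\rho_{T_a}(p)+\rho_p(e)<2.$$
Now (A) gives $\rho_{T_a}(e)<1$, so $e$ has an anchor.

Suppose that $X$ contained a demand element. That element has length 20, so (B) would give a relevant shared element of $X$ of length more than 19. It would have an anchor, which is impossible. Thus $X$ is a flat disjoint from $D$, and $E\setminus X$ is a multicut. Its expected capacity is $O(L)\sum_el(e)u(e)$, which is $O(L)$ times the maximum flow.

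It remains to consider the running time. By total unimodularity, a shortest circuit through a given element is found by linear programming. So $l$ and all the metrics above can be computed in polynomial time. The same holds for the tensions, and for decompositions with polynomially many terms in (T1), (T3) and Theorem 3.3(a). For these we use the constructive form of Carathéodory's theorem [13]; separation over the metrics of a cographic matroid is a minimum cut computation.

The method of Carr and Vempala [5] turns Theorem 3.3(b) into an explicit distribution of polynomial size. It does the same for Theorem 3.2, in expected polynomial time and with a loss of a constant factor. Its oracle samples partitions until the weight of the cut edges is at most twice the bound on its expectation.

In a pass of Lemma 3.5, each block now has polynomially many candidate flats. A candidate is determined by its trace $Y$ on $T$, an outcome of $R(Y)$, and at most four cocycles from the computed decompositions. Dynamic programming over the blocks, with at most five states per shared set, finds candidates that agree on the shared sets and remove the least capacity from $X_0$. This choice has the containment property of Lemma 3.5, and costs no more than the random choice does in expectation. Four such passes give the multicut. $\square$

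**Corollary 3.9.** *The ratio of minimum multicut to maximum flow is bounded on a minor-closed class of regular matroids if and only if the class omits some graphic matroid. The ratio is $O(1)$ whenever $M$ is regular and $M|E$ is cographic.*

**Proof.** Every graphic matroid is a minor of some $M(K_{r,r})$, and the ratio is unbounded on graphs [12]. Cographic matroids have no $M(K_{3,3})$ minor. $\square$

## 4. Lower bounds

The expander instances of [12] have $n$ nodes, fewer than $n^2$ commodities, and ratio $\Omega(\log n)$. They have no $K_{n,n}$ minor, so Theorem 3.4 is tight up to a constant factor.

We finish by showing that regularity is needed. The matroids $U_{2,4}$ and $AG(3,2)$ are known to violate max-flow min-cut equality for one commodity [22]. The standard device of substituting an example into itself makes the violation polynomially large.

**Theorem 4.1.** *(a) For every $n=7^j$, $j\ge1$, there is a binary instance with one demand element, $n$ supply elements and no $M(K_{3,3})$ minor, whose ratio exceeds $n^{1/8}$.*

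*(b) Let a class of matroids be closed under isomorphism, minors, duality, 2-sums, and 3-sums of binary members. If it has a nonregular member, then it has one-commodity instances with $n$ supply elements and ratio above $n^{1/8}$, for infinitely many $n$.*

**Proof.** (a) All capacities are 1. Let $M_1=AG(3,2)$, with any one element as the demand. Its paths are the lines of a Fano plane on the other seven elements. Form $M_{j+1}$ from $M_1$ by a 2-sum at each supply element with a copy of $M_j$, along the demand element of that copy.

A path of $M_{j+1}$ is obtained by choosing a line, and a path in each of the three copies on it. A multicut must contain multicuts of at least three copies, since no two points meet all lines. By induction, every path of $M_j$ has $3^j$ elements, and every multicut has at least $3^j$. The maximum flow is therefore at most $(7/3)^j$, and the ratio is at least $(9/7)^j>n^{1/8}$.

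A 3-connected minor of a 2-sum is isomorphic to a minor of one of the summands [18]. As $M(K_{3,3})$ is 3-connected and has nine elements, it is not a minor of $M_j$.

(b) By Tutte's characterization of regular matroids [18] and closure under duality, the class contains $U_{2,4}$ or $F_7$. The 3-sum of two copies of $F_7$ is $AG(3,2)$, so in the second case the class contains every $M_j$. In the first case apply the same construction to $U_{2,4}$. It gives $n=3^j$, paths of size $2^j$, and multicuts of size at least $2^j$. The ratio is then at least $(4/3)^j>n^{1/8}$. $\square$

Thus the regular matroids form the largest class with these closure properties on which the ratio is bounded by any function of the number of commodities.
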